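# Is the Triangle Inequality Enough to Rule Out Zero-Shot Super-Resolution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subedi and Tewari recently showed that a rank-one linear operator can be learnable from one sample on a coarse output grid and yet unlearnable from any number of samples on a finer one. Their proof averages over infinitely many random signs. In this work, we give a short deterministic proof. We first compare two operators that generate the same training data, for which one triangle inequality recovers the original bound, on the original class and with the original constant. We then use the pigeonhole principle to obtain one hard operator for all pairs of grids. Our proof also allows inputs that change sign. Both features appear in the original statement but are not covered by its proof. Finally, we explain why the hard operator must be chosen after the estimator, as it is in the original proof.

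## 1 Introduction

Operator learning estimates a map between function spaces from examples of its inputs and outputs (Kovachki et al., 2023). The outputs are usually recorded on a finite grid, although the fitted model can be queried anywhere. When the model stays accurate on a finer grid without further training, it is said to achieve zero-shot super-resolution (Li et al., 2021).

Subedi and Tewari (2026, Theorem 1) proved that such accuracy cannot be guaranteed. Their example is a class of rank-one operators, with inputs of magnitude between $a$ and $1$. One sample determines the operator on the training grid. On a grid $m$ times finer, however, every estimator has worst-case error at least $\frac{a^2}{4}(1-\frac1m)$. To show this, they place an independent random sign at every rational point, interchange three expectations, and expand the squared error. They then remove the cross term by conditional independence and extract a deterministic operator from the average.

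A natural question is whether any of these steps is needed. We show that none is. An estimator makes the same prediction for two operators that agree on the training grid, and one prediction cannot be close to two distant targets. This observation gives their bound immediately (Corollary 1). Applied to one grid point at a time, it also gives their theorem for all the distributions and grids in its statement (Theorem 1).

## 2 Related Works

Li et al. (2021) reported zero-shot super-resolution for Fourier Neural Operators. Its reliability was questioned on experimental grounds by Fanaskov and Oseledets (2022) and Sakarvadia et al. (2025), and the latter study was in turn disputed by Duruisseaux et al. (2025). These works concern particular architectures, whereas the lower bound of Subedi and Tewari (2026) applies to all estimators.

Their proof is the closest earlier work, and it is the only other proof of the theorem that we know. We take three ideas from it: the rank-one form of the operators, the modification of the output function on a null set, and the one-sample estimator. Their informal outline also identifies indistinguishable operators as the obstacle. We use none of their results.

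The tools that replace their averaging argument are classical. Comparing two targets with identical data is the noiseless case of the two-point method of Le Cam (1973). In information-based complexity, it is the lower bound by half the diameter of information (Traub et al., 1988). Building one bad object scale by scale is the gliding hump method; see Sokal (2011) for a related argument driven by the triangle inequality. Antos and Lugosi (1998) studied the analogous problem of finding one target that is hard for infinitely many sample sizes. Choosing a nondegenerate functional from an analytic family is a standard genericity argument. Our contribution is to show that these tools prove the whole theorem in a few lines.

## 3 Problem Formulation

Let $\mathcal X=\mathcal Y=[0,1)$. As in Subedi and Tewari (2026), elements of $L^2$ are square-integrable real functions defined at every point, so their grid values are meaningful. For $N\in\mathbb N$, write

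$$
\mathcal Y_N:=\Big\{0,\tfrac1N,\dots,\tfrac{N-1}{N}\Big\},\qquad \|w\|_N^2:=\frac1N\sum_{y\in\mathcal Y_N}w(y)^2 .
$$

The training grid is $\mathcal Y_{N_1}$ and the testing grid is $\mathcal Y_{N_2}$, where $N_2=mN_1$ and $m\in\mathbb N$.

Let $\mu$ be the input distribution and $\mathrm G$ the ground truth. The training data consist of inputs $v_1,\dots,v_n\sim\mu$ and the values of each $\mathrm G(v_i)$ on $\mathcal Y_{N_1}$. An *estimator* specifies, for each pair of grids, a sample size $n$ and a rule that turns the data into an operator $\widehat{\mathrm F}_n$. The rule may be randomized, and it may use knowledge of $\mu$ and of the class containing $\mathrm G$. We assume only that its predictions are measurable. Its risk is

$$
\mathcal R_{N_1,N_2}(\mathrm G):=\mathbb E\,\big\|\widehat{\mathrm F}_n(v)-\mathrm G(v)\big\|_{N_2}^2\in[0,\infty].
$$

The expectation is over the training inputs, the estimator's randomness, and an independent test input $v\sim\mu$.

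Our lower bounds never use the law of the training inputs. They therefore also hold when $v_1,\dots,v_n$ are fixed in advance, so that no average is taken over them.

### 3.1 The Printed Statement vs the Proved Statement

Two features of the original statement cannot be read literally. First, the class cannot be arbitrary, since a class with one member is trivial to learn. Second, no deterministic $\mathrm G$ can defeat every estimator, since one estimator ignores its data and returns $\mathrm G$. Accordingly, the original proof constructs a class and chooses $\mathrm G$ after the estimator. We do the same.

The original proof also makes two restrictions that are absent from the statement. It uses $v\ge a$, although the hypothesis is $|v|\ge a$. It also chooses $\mathrm G$ after the grids, although one operator is claimed to work for all grids. We make neither restriction.

## 4 Impossibility of Zero-Shot Super-Resolution: A Deterministic Lower Bound

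We now state the main result.

**Theorem 1 (Impossibility of Zero-Shot Super-Resolution).** *Let $a>0$, and let $\mu$ be a probability measure on $L^2(\mathcal X)$ whose samples satisfy $a\le|v(x)|\le1$ for all $x$. There is a class $\mathcal G$ of rank-one linear operators $L^2(\mathcal X)\to L^2(\mathcal Y)$, each of norm at most $1$, with the following properties.*

*(i) (One sample suffices on the training grid) There is an estimator $\widehat{\mathrm F}'_1$ using a single sample such that, for every $\mathrm G\in\mathcal G$ and every $N_1$, almost surely*

$$
\mathbb E_{v\sim\mu}\big\|\widehat{\mathrm F}'_1(v)-\mathrm G(v)\big\|_{N_1}^2=0 .
$$

*(ii) (No sample size suffices on a finer grid) For every estimator, there is one $\mathrm G\in\mathcal G$ such that, for all $N_1,m\in\mathbb N$ and $N_2=mN_1$,*

$$
\mathcal R_{N_1,N_2}(\mathrm G)\ \ge\ \frac{a^2}{4}\Big(1-\frac1m\Big).
$$

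*In fact, $\mathcal R_{N_1,N_2}(\mathrm G)\ge1$ whenever $m\ge2$.*

The same class serves all distributions with positive inputs, and it contains the class of Subedi and Tewari. For inputs that change sign, the class depends on $\mu$ through one linear functional (see Section 5).

Appendix A contains the complete proof, which runs as follows. The operators are $\mathrm G_f(v)=\ell(v)f$, where $\ell$ is a fixed functional that is almost surely nonzero. Dividing one observed output by $\ell(v_1)$ reveals $f$ on the training grid, which gives part (i). For part (ii), put $\sigma^2=\mathbb E\,\ell(v)^2$. The triangle inequality gives

$$
\sqrt{\mathcal R_{N_1,N_2}(\mathrm G_f)}+\sqrt{\mathcal R_{N_1,N_2}(\mathrm G_g)}\ \ge\ \sigma\,\|f-g\|_{N_2}
\qquad\text{whenever } f=g \text{ on }\mathcal Y_{N_1}. \tag{1}
$$

The point $1/N$ belongs to $\mathcal Y_N$ and to no coarser grid. We try $N$ well-separated values for $f(1/N)$. By (1), each coarser training grid has small risk for at most one of them. There are fewer than $N$ coarser grids, so some value is hard for all of them.

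### 4.1 Specializing the Argument to the Original Class

For positive inputs and a fixed pair of grids, which is the case treated by the original proof, inequality (1) alone is enough. Given signs $\xi\in\{-1,1\}^{\mathbb Q\cap[0,1)}$, let $f_\xi(y)=\xi_y$ for rational $y$ and $f_\xi(y)=y$ otherwise. The original class consists of the operators

$$
\mathrm G_\xi(v)=f_\xi\int_0^1x\,v(x)\,dx .
$$

**Corollary 1.** *Suppose that $a\le v\le1$ for every $v\sim\mu$, and let $\sigma^2=\mathbb E\big(\int_0^1xv(x)\,dx\big)^2$. Fix $N_2=mN_1$ and any $\xi$, and obtain $\xi'$ by reversing all signs outside $\mathcal Y_{N_1}$. Then every estimator satisfies*

$$
\frac{\mathcal R_{N_1,N_2}(\mathrm G_\xi)+\mathcal R_{N_1,N_2}(\mathrm G_{\xi'})}{2}\ \ge\ \sigma^2\Big(1-\frac1m\Big)\ \ge\ \frac{a^2}{4}\Big(1-\frac1m\Big).
$$

*Moreover, the minimax risk over the original class is exactly $\sigma^2(1-\frac1m)$.*

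The proof is in Appendix B. The corollary locates a hard operator in an explicit pair that depends on neither the estimator nor the sample size. Since it holds for every $\xi$, it also implies the averaged inequality over uniformly random signs on which the original proof rests.

### 4.2 Bounded Operators Drawn in Advance

The function $f$ built for Theorem 1 is unbounded, and it is tailored to the estimator. Neither feature is responsible for the failure. With a random ground truth, inequality (1) yields bounded outputs and allows the ground truth to precede the estimator, as it does in the printed statement.

**Proposition 1.** *Let $\mu$ and $\mathcal G$ be as in Theorem 1, and let $\delta\in(0,1)$. There are a constant $M$ and a random $\mathrm G\in\mathcal G$, with $|\mathrm G(v)(y)|\le M\|v\|_{L^2}$ for all $v$ and $y$, such that every estimator satisfies*

$$
\mathbb P_{\mathrm G}\Big(\mathcal R_{N_1,mN_1}(\mathrm G)\ge \frac{a^2}{4}\ \text{ for all }N_1\ge1\text{ and }m\ge2\Big)\ \ge\ 1-\delta .
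$$

*For positive inputs, $M$ depends only on $\delta$.*

This extension is proved in Appendix C and is not used in the proof of Theorem 1.

## 5 On the Choice of the Class $\mathcal G$

In this section, we explain why the full statement calls for a different class from the original one.

**On the necessity of changing the functional.** Let $\mu$ be the point mass at the function equal to $1$ on $[0,1/\sqrt2)$ and $-1$ elsewhere. Then $|v|=1$, but $\int_0^1xv(x)\,dx=0$. Every $\mathrm G_\xi$ annihilates this input, so the zero estimator has no error.

**On the necessity of going beyond signs.** The original class need not contain an operator that meets the bound on all grids. Take $v\equiv a$ and $N_2=4$. For $N_1\in\{1,2\}$, let the estimator reproduce the observed values, predict $(-1)^{N_1}a/2$ at $y=1/4$, and predict zero elsewhere. For every $\xi$, one of the two training grids satisfies $(-1)^{N_1}=\xi_{1/4}$. On that grid, the risk is only $\frac{a^2}{4}(1-\frac1m-\frac14)$.

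**On the necessity of large values.** For inputs that change sign, no pointwise bound independent of $\mu$ is possible. Let $\mu$ be uniform on $K$ orthonormal functions with values $\pm1$, so that $a=1$. If $|\mathrm G(v)(y)|\le M\|v\|_{L^2}$ for all $v$ and $y$, then Bessel's inequality bounds the risk of the zero estimator by $M^2/K$. This tends to zero as $K$ grows.

**On the dependence on $\mu$.** The printed statement names the class before $\mu$ and chooses the estimator in part (i) after both $\mu$ and $\mathrm G$. Theorem 1 gives this order too: take the class of all rank-one operators of norm at most $1$, which contains each of our classes.

Our part (i) asks for more, namely one estimator for the whole class. With this requirement, no class can serve all $\mu$. Indeed, suppose that two members differ at a rational point on an input $u$ with $a\le|u|\le1$. By Hobby and Rice (1965), any finite set of integrable functions on $[0,1]$ is orthogonal to some function with values $\pm1$. Hence both operators annihilate such a function $v_0$. If $\mu$ is uniform on $\{u,v_0\}$, one sample fails to distinguish them with probability $1/2$, contradicting (i). If no two members differ in this way, then (ii) fails.

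## 6 Discussion and Future Work

The impossibility of zero-shot super-resolution follows from one triangle inequality, applied to operators that produce the same data. Two operators give the exact minimax risk of the original example, and a pigeonhole step gives one operator for all resolutions.

Inequality (1) uses only values on the grids, so it applies equally to smooth output functions and to non-uniform grids. One direction for future work is to use it to test the sharpness of the Hölder upper bound of Subedi and Tewari (2026, Theorem 2), which we have not revisited. Another is to find the smallest pointwise bound under which Theorem 1 holds for positive inputs.

## A Proof of Theorem 1

### A.1 Constructing the Class $\mathcal G$

We fix a linear functional $\ell$ on $L^2(\mathcal X)$ with $\|\ell\|\le1$ and $\ell(v)\ne0$ for $\mu$-almost every $v$. For positive inputs, take $\ell(v)=\int_0^1xv(x)\,dx\ge a/2$.

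Otherwise, let $(e_k)_{k\ge1}$ be an orthonormal basis, and put $\ell_t(v)=\sum_{k\ge1}t^k\langle v,e_k\rangle$ for $t\in[0,\frac12]$. Then $\|\ell_t\|^2=\sum_{k\ge1}t^{2k}\le1$. For $\|v\|_{L^2}>0$, the power series $t\mapsto\ell_t(v)$ is nonzero and has bounded coefficients, so it has finitely many zeros in $[0,\frac12]$. By Tonelli's theorem, $\int_0^{1/2}\mu\{v:\ell_t(v)=0\}\,dt=0$. Thus $\ell=\ell_t$ works for some $t$.

Let $\sigma:=(\mathbb E\,\ell(v)^2)^{1/2}\in(0,1]$, and define

$$
\mathrm G_f(v):=\ell(v)\,f,\qquad \mathcal G:=\{\mathrm G_f:\ 0<\|f\|_{L^2}\le1\}.
$$

Each member has rank one and norm $\|\ell\|\,\|f\|_{L^2}\le1$.

### A.2 Proof of part (i)

Given $v_1$ and the values of $w_1=\ell(v_1)f$ on $\mathcal Y_{N_1}$, set

$$
\widehat{\mathrm F}'_1(v)(y):=\frac{\ell(v)}{\ell(v_1)}\,w_1(y)\qquad\text{for }y\in\mathcal Y_{N_1}.
$$

Predict zero off the grid, and also on the null event $\ell(v_1)=0$. Outside this event, $\widehat{\mathrm F}'_1(v)=\ell(v)f=\mathrm G_f(v)$ on $\mathcal Y_{N_1}$ for every $v$. $\square$

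### A.3 Proof of part (ii)

Fix an estimator. We first prove (1). If $f=g$ on $\mathcal Y_{N_1}$, then $\mathrm G_f$ and $\mathrm G_g$ give the same observed outputs on any training inputs. They therefore lead to the same $\widehat{\mathrm F}_n$. The triangle inequality for the seminorm $(\mathbb E\|\cdot\|_{N_2}^2)^{1/2}$, with $\widehat{\mathrm F}_n(v)$ as the intermediate point, gives

$$
\sigma\|f-g\|_{N_2}=\Big(\mathbb E\,\|\mathrm G_f(v)-\mathrm G_g(v)\|_{N_2}^2\Big)^{1/2}\le\sqrt{\mathcal R_{N_1,N_2}(\mathrm G_f)}+\sqrt{\mathcal R_{N_1,N_2}(\mathrm G_g)} .
$$

Now start from $f\equiv1$. For $N=2,3,\dots$ in turn, we replace the single value $f(1/N)$ by one of the $N$ candidates

$$
2j\sqrt N/\sigma,\qquad j=1,\dots,N .
$$

Two different candidates give functions that are at distance at least $2/\sigma$ in $\|\cdot\|_N$ and agree on every $\mathcal Y_{N_1}$ with $N_1<N$. So by (1), for each proper divisor $N_1$ of $N$, at most one candidate has $\mathcal R_{N_1,N}<1$. There are fewer than $N$ proper divisors. We can therefore choose a candidate with $\mathcal R_{N_1,N}\ge1$ for all of them.

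The risk $\mathcal R_{N_1,N}(\mathrm G_f)$ depends on $f$ only through its values on $\mathcal Y_N$. Later steps leave these values unchanged, because $1/K\notin\mathcal Y_N$ for $K>N$. Hence the final function satisfies $\mathcal R_{N_1,mN_1}(\mathrm G_f)\ge1\ge a^2/4$ for all $N_1\ge1$ and $m\ge2$. It equals $1$ outside a countable set, so $\mathrm G_f\in\mathcal G$. For $m=1$, the claimed lower bound is zero. $\square$

## B Proof of Corollary 1

Here $\ell(v)=\int_0^1xv(x)\,dx\ge a/2$, so $\sigma\ge a/2$. The functions $f_\xi$ and $f_{\xi'}$ agree on $\mathcal Y_{N_1}$ and differ by $2$ in absolute value at the other $N_2-N_1$ testing points. Thus the right side of (1) is $2\sigma\sqrt{1-1/m}$. The lower bound follows from $\frac{r+s}{2}\ge\big(\frac{\sqrt r+\sqrt s}{2}\big)^2$.

Conversely, the estimator of Appendix A.2 is exact on the training grid and has squared error $\ell(v)^2$ at every other testing point. Its risk is therefore $\sigma^2(1-\frac1m)$ for every $\xi$. $\square$

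## C Proof of Proposition 1

Fix an integer $q\ge3$ with $2q/(q-2)^2\le\delta$. At rational points, let $f(y)=2aj_y/\sigma$, where the $j_y$ are independent and uniform on $\{1,\dots,q^2\}$. Let $f=1$ elsewhere, and put $\mathrm G=\mathrm G_f\in\mathcal G$. The pointwise bound holds with $M=\max\{1,2aq^2/\sigma\}$. For positive inputs, it holds with $M=4q^2$.

Fix an estimator and a pair of grids with $m\ge2$, and condition on the values of $f$ on $\mathcal Y_{N_1}$. There remain $k=N_2-N_1\ge N_2/2$ testing points. Call an assignment of values to these points *easy* if its risk is below $a^2/4$.

If two assignments $f$ and $g$ differ at $k/2$ or more points, then

$$
\sigma^2\|f-g\|_{N_2}^2\ \ge\ 4a^2\cdot\frac{k}{2N_2}\ \ge\ a^2,
$$

so by (1) they cannot both be easy. If an easy assignment exists, fix one. Every easy assignment agrees with it on a set of more than $k/2$ points. There are at most $2^k$ such sets, and agreement on a given set has probability at most $(q^2)^{-k/2}$. Hence the risk is below $a^2/4$ with probability at most $(2/q)^k$.

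Since $N_1\le k$, at most $k$ pairs of grids share a given value of $k$. The probability that the bound fails for some pair is therefore at most

$$
\sum_{k\ge1}k\Big(\frac2q\Big)^k=\frac{2q}{(q-2)^2}\le\delta .\qquad\square
$$
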